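# Learning the Rate of Change of the Router: Convergence and Sharp Error Thresholds for Decentralized ODE Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized diffusion model calls one expert per step, drawn according to the weights of a router. Existing theory for the resulting ODE sampler requires the router to be accurate at every point, whereas training controls only an average error $\varepsilon$. We compare two designs under average error: predicting the weights, and predicting their rate of change and integrating it.

The second design, with one small random perturbation of its initial weights, follows the centralized trajectory to accuracy $O(\varepsilon+N^{-1/2})$ in probability. This holds for every number of steps $N$, every bounded data distribution and every measurable network.

We also find the exact tolerance exponents on a model with $L$ affinely independent clusters. A router that predicts weights tolerates error $N^{-1/2}$. One that predicts rates tolerates $N^{-\min(L-1,3)/6}$, and an initial perturbation of size $\delta\ge N^{-1/2}$ raises this to $\delta^{\min(L-1,3)/3}$. Finally, a version that integrates logits has guarantees with absolute constants, even for learned experts.

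## 1 Introduction

Decentralized diffusion models train experts on separate parts of a dataset and combine them through a router [1]. With the posterior cluster probabilities as weights, the combination is the probability flow ODE of the whole dataset. The decentralized system can therefore reproduce the centralized model seed by seed.

Tang, Xue, Wang, Zhang and Yin [2] proved that this survives when each step calls a single random expert. Their trajectory error is $O(\varepsilon+N^{-1/2})$, where $\varepsilon$ bounds the network errors uniformly. They leave open what happens under the mean-square errors that training controls. They also observe experimentally that it helps to learn the time derivative of the weights and integrate it during sampling, and they ask for an explanation.

These questions are connected. A network with small average error can still push trajectories into the small set where it is wrong. *Does learning the rate of change prevent this, and how much error does each design tolerate as the number of steps grows?*

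Our answer rests on conservation of volume. The integrated weights are extra state variables which the network changes but does not read. Its update therefore preserves volume in the joint space of positions and weights, however irregular the network is. Our contributions are the following.

- **Trajectory convergence under mean-square router error.** If the initial weights are spread over a small ball, conservation of volume turns an average error under the data into a uniform error along most trajectories. The bound does not deteriorate with $N$ (Theorem 1).

- **Sharp thresholds.** For affinely independent point clusters, we determine the largest tolerable error up to subpolynomial factors (Theorem 2).

| Router predicts | $L=2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|
| weights | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| rates | $N^{-1/6}$ | $N^{-1/3}$ | $N^{-1/2}$ |
| rates, with perturbation $\delta\ge N^{-1/2}$ | $\delta^{1/3}$ | $\delta^{2/3}$ | $\delta$ |

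- **Absolute constants.** If logits are integrated from a random Dirichlet prior, the perturbation causes no bias in law. The resulting bounds do not depend on the dimension, the support or the truncation time (Theorem 3).

## 2 Related Work

### 2.1 Convergence of SDE-based Samplers

For stochastic samplers, Girsanov's theorem converts mean-square score error into a guarantee in law [3]. Langevin correctors give ODE samplers a similar guarantee [4]. Both use fresh Gaussian noise throughout sampling, and neither aims to follow a prescribed ODE trajectory.

### 2.2 Convergence of ODE-based Samplers

Analyses without correctors assume more about the network, such as a Lipschitz bound [5] or an accurate Jacobian [6]. Mean-square error alone is insufficient in total variation [6] and in Wasserstein distance [7]. Cont [8] obtains trajectory stability under regularity assumptions that include a bound on how much the learned flow compresses mass. Here the compression bound follows from the form of the sampler.

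Learned derivatives have also been used to build higher-order solvers [9]. That reduces discretization error, while our concern is training error.

### 2.3 Decentralized Diffusion Models

Routing rules are compared empirically in [1, 10]. The closest work is [2], from which we take the random routing scheme, its treatment as martingale noise, and the proposal to learn rates. To our knowledge, rate-based routing has had no convergence theory.

Several of our tools come from other fields. Volume-preserving shears underlie Hamiltonian Monte Carlo [11]. Lemma 2 adapts the density estimates for flows on Gaussian space in [12]. Lemma 3 uses a convex test function in the manner of Krylov's occupation estimate [13] and Serre's compensated integrability [14]. The traps in Appendix C use the Ermakov–Lewis invariant [15].

## 3 Notations and Preliminaries

### 3.1 Mixture Representation and Probability Flow

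The data $X\in\mathbb R^d$ have law $\sum_{l=1}^L\pi_lp^l$, with $L\ge2$ and all $\pi_l>0$. For a noise schedule $(\alpha_t,\sigma_t)$ we use the coordinates $y=x_t/\sigma_t$ and $\lambda=\alpha_t/\sigma_t$. Sampling runs over $\lambda\in[0,\Lambda]$, where $\Lambda<\infty$ corresponds to early stopping.

Let $\gamma=\mathcal N(0,I_d)$, and let $p_\lambda$ be the law of $\lambda X+Z$ with independent $Z\sim\gamma$. Given $\lambda X+Z=y$, write $a^l(y,\lambda)$ for the posterior probability of component $l$, and $v^l(y,\lambda)$ for the posterior mean of $X$ within that component. The probability flow ODE is

$$Y'=v(Y,\lambda),\qquad v=\sum_l a^lv^l,\qquad Y(0)\sim\gamma .$$

Its flow $\Phi_\lambda$ maps $\gamma$ to $p_\lambda$. The **rate** of the weights is their derivative along this flow,

$$r=\partial_\lambda a+(\nabla_ya)\,v .$$

Up to the time change, this is the quantity $da/dt$ of [2]. It takes values in $E=\{w\in\mathbb R^L:\sum_lw^l=0\}$, which has dimension $m=L-1$.

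### 3.2 Sampling Dynamics and Algorithms

Let $h=\Lambda/N$ and $\lambda_k=kh$. Both samplers start at $y_0=Y(0)$ and take the Euler (DDIM) step of one expert:

$$y_{k+1}=y_k+h\,v^{l_k}(y_k,\lambda_k).$$

- **Direct sampler.** Draw $l_k$ from a learned probability vector $\hat a(y_k,\lambda_k)$.

- **Rate sampler with perturbation $\delta\ge0$.** Draw $l_k$ from $\Pi(b_k)$, where $\Pi$ is Euclidean projection onto the probability simplex and

$$b_0=\pi+\delta\zeta,\qquad b_{k+1}=b_k+h\,\hat r(y_{k+1},\lambda_{k+1}).$$

Here $\zeta$ is independent of $y_0$ and uniform on the unit ball of $E$, and the network $\hat r$ takes values in $E$. The case $\delta=0$ is an Euler implementation of the proposal in [2].

### 3.3 Choice of Metric

We study the trajectory error

$$\mathrm{Err}=\max_{k\le N}|y_k-Y(\lambda_k)| .$$

It controls the Wasserstein distance, since $W_2^2(\mathrm{Law}(y_N),p_\Lambda)\le\mathbb E\,\mathrm{Err}^2$. For the rate sampler we also write

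$$w_k=b_k-a(y_k,\lambda_k),\qquad e_k=(\hat r-r)(y_k,\lambda_k).$$

## 4 Convergence Theory

### 4.1 Assumptions

**Assumption 1 (Bounded support).** $|X|\le R$ almost surely, and the experts $v^l$ are exact.

In particular, $\mathrm{Err}\le2R\Lambda$.

**Assumption 2 (Average router error).** The router is measurable. For the direct and rate samplers respectively,

$$\frac1N\sum_{k=0}^{N-1}\mathbb E_{p_{\lambda_k}}\mathrm{KL}(a\,\|\,\hat a)\le\varepsilon^2,
\qquad
\frac1N\sum_{k=1}^{N}\mathbb E_{p_{\lambda_k}}|\hat r-r|^2\le\varepsilon^2 .$$

These are the excess cross-entropy and the excess least-squares risk. We assume no continuity of the network.

The next assumption is used only for the sharp thresholds.

**Assumption 3 (Simplex model).** We have $d=m$, and the $p^l$ are point masses at affinely independent points $\mu_1,\dots,\mu_L$. Rate networks satisfy $|\hat r|\le C_0(1+|y|)$, where $C_0$ is fixed with $|r|+1\le C_0(1+|y|)$.

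The growth bound can be enforced by clipping, which does not increase the error.

### 4.2 Main Convergence Results

**Theorem 1 (Convergence under mean-square rate error).** Under Assumptions 1 and 2, let $\delta>0$, $s\in[1,2)$ and $\max(\delta,d/N)\le u\le1$. The rate sampler satisfies

$$\mathbb P\Big(\mathrm{Err}+\max_k|w_k|>Cu\Big)\le C_s\Big(\frac u\delta\Big)^{L-1}\Big(\frac\varepsilon u\Big)^s+5e^{-Nu^2}.$$

The constant $C$ depends only on $L,R,\Lambda$, and $C_s$ only on these and $s$.

**Corollary 1.** Let $N\ge2$.

1. For $\eta\in(0,1)$ there is $C_\eta$ such that $\delta=C_\eta(\varepsilon+N^{-1/2}+d/N)$ gives $\mathrm{Err}\le C\delta$ with probability at least $1-\eta$.
2. For $\beta\in[1/3,1/2)$, the choice $\delta=\varepsilon^\beta+\sqrt{\log N/N}+d/N$ gives
$$W_2(\mathrm{Law}(y_N),p_\Lambda)\le(\mathbb E\,\mathrm{Err}^2)^{1/2}\le C_\beta\,\delta .$$

*Proof.* Both claims are trivial if $\delta>1$. Otherwise take $u=\delta$, with $s=1$ and $s=2\beta/(1-\beta)$ respectively, and use $\mathrm{Err}\le2R\Lambda$. ∎

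For the next theorem, fix the model and let $N\to\infty$. The networks, $\varepsilon$ and $\delta$ may depend on $N$. We say that a sampler *converges* if $\mathbb E\,\mathrm{Err}^2\to0$. It *fails* if $\liminf W_2(\mathrm{Law}(y_N),p_\Lambda)\ge c$, where $c>0$ depends only on the model.

**Theorem 2 (Sharp thresholds).** Let Assumptions 1–3 hold.

(a) The direct sampler converges whenever $\varepsilon=o(N^{-1/2})$. It fails for some routers with $\varepsilon=O(\sqrt{\log N/N})$.

(b) Let $\delta\to0$, and set

$$\delta_*=\max(\delta,N^{-1/2}),\qquad \nu=\min(L-1,3)/3 .$$

The rate sampler converges whenever $\varepsilon=o(\delta_*^\nu)$. For each $\eta>0$, it fails for some routers with $\varepsilon=O(\delta_*^{\nu-\eta})$.

The failure in (a) persists if labels are drawn from $\Pi(\hat a+\delta\zeta)$ with $\delta\to0$. Thus neither the perturbation nor the rate parameterization alone removes the dependence on $N$.

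Our last result allows arbitrary experts and does not use Assumptions 1–3. Let the measurable map $\Psi_k^l$ be step $k$ of expert $l$. Let $p_k^l$ be the law reached from $\gamma$ after $k$ steps of that expert alone, and suppose it has a positive density. Put $p_k=\sum_l\pi_lp_k^l$ and $a_k^l=\pi_lp_k^l/p_k$. The logit increments are

$$\Delta_k^{l,j}(y)=\log\frac{a_{k+1}^j}{a_{k+1}^l}(\Psi_k^ly)-\log\frac{a_k^j}{a_k^l}(y).$$

Given measurable estimates $\hat\Delta_k^{l,j}$ with $\hat\Delta_k^{l,l}=0$, define

$$\mathcal E=\sum_{k<N}\Big(\sum_{l,j}\pi_l\pi_j\,\mathbb E_{p_k^l}|\hat\Delta_k^{l,j}-\Delta_k^{l,j}|^2\Big)^{1/2}.$$

If each discrete rate $\Delta_k/h$ has root-mean-square error $\varepsilon$, then $\mathcal E=\Lambda\varepsilon$ for every $N$.

**Theorem 3 (Logit rates).** Fix $\tau>0$, and draw $y_0\sim\gamma$ and $b_0\sim\mathrm{Dirichlet}(\tau\pi)$ independently. Iterate

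$$l_k\sim b_k,\qquad y_{k+1}=\Psi_k^{l_k}y_k,\qquad b_{k+1}^j\propto b_k^j\exp\hat\Delta_k^{l_k,j}(y_k).$$

Then, for every $k\le N$,

$$\mathrm{TV}(\mathrm{Law}(y_k),p_k)\le\tfrac12\sqrt\tau\,\mathcal E,
\qquad
\big(\mathbb E\|b_k-a_k(y_k)\|_1^2\big)^{1/2}\le\sqrt{2L/\tau}+\sqrt\tau\,\mathcal E .$$

The second expectation is under the sampler's own law.

## 5 Proof of Main Theorems

Constants $C,c>0$ may change from line to line. In Section 5.1 and Appendix A they depend only on $L,R,\Lambda$.

### 5.1 Trajectory-Level Analysis: Proof of Theorem 1

**Step 1: Error recursion.** The following Grönwall estimate is proved in Appendix A.

**Lemma 1.** There are a constant $C_*\ge1$ and a random variable $\Xi\ge0$ such that, for all $n\le N$,

$$|w_n|+|y_n-Y(\lambda_n)|\le C_*\Big(\delta+\Xi+h\sum_{k=1}^n|e_k|\Big).$$

Moreover, $\mathbb P(\Xi>u)\le5e^{-Nu^2}$ for $d/N\le u\le1$.

**Step 2: Conservation of volume.** The errors $e_k$ are evaluated on the sampler's trajectory, so we must compare them with $\varepsilon_k^2=\mathbb E_{p_{\lambda_k}}|\hat r-r|^2$.

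**Lemma 2.** Let $U\ge\max(\delta,1/N)$ and $A_k=\{\max_{j\le k}|w_j|\le U\}$. For $s\in[1,2)$,

$$\mathbb E\big[|e_{k+1}|^s\,1_{A_k}\big]\le C_s(U/\delta)^m\,\varepsilon_{k+1}^s .$$

*Proof.* Write

$$Z_\lambda(y)=\frac{dp_\lambda}{d\gamma}(y)=\mathbb E\exp\big(\lambda\langle y,X\rangle-\lambda^2|X|^2/2\big).$$

Jensen's inequality gives $Z_\lambda^{-1}\le\exp(-\lambda\langle y,\mathbb EX\rangle+\Lambda^2R^2/2)$. Hence every moment of $Z_\lambda^{-1}$ under $\gamma$ is bounded independently of $d$. The same bound holds within component $l$, whose mean we call $\bar x^l$. Jensen's inequality under its posterior then gives, for $t>0$,

$$\mathbb E_\gamma e^{t|\langle y,v^l\rangle|}\le e^{\Lambda^2R^2/2}\,\mathbb E_{X\sim p^l}\mathbb E_\gamma e^{t|\langle y,X\rangle|+\lambda\langle y,X-\bar x^l\rangle}\le C_t .$$

Consequently all exponential moments of

$$D_k(y)=\max_l|\langle y,v^l(y,\lambda_k)\rangle|+\Lambda R^2$$

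under $\gamma$ are bounded independently of $d$ and $k$.

Use the reference measure $\gamma(dy)\otimes db/|B_\delta|$, where $B_\delta$ is the ball of radius $\delta$ in $E$. Let $g_k$ be the density of $(y_k,b_k)$ on $A_k$, and $\tilde g_{k+1}$ the density of $(y_{k+1},b_k)$ on $A_k$. Initially $g_0\le1$.

Since $a$ is Lipschitz in $y$, both densities vanish unless $|b-a(y,\lambda_k)|\le CU$. For each $y$, this set of $b$ has normalized volume at most $\Theta=(CU/\delta)^m$.

At fixed $y$, the weight update is a translation in $b$. It preserves the reference measure, so for every $q\ge1$,

$$\|g_{k+1}\|_q\le\|\tilde g_{k+1}\|_q. \tag{1}$$

At fixed $b$, the position update is a mixture of the maps $\Psi^l=\mathrm{id}+hv^l$, with mixture weights independent of $y$. As $\nabla v^l\succeq0$, each map is a diffeomorphism with Jacobian determinant at least one. It sends a $\gamma$-density $g$ to one whose value at $\Psi^ly$ is at most $g(y)e^{hD_k(y)}$. A change of variables and convexity of $x\mapsto x^q$ give

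$$\|\tilde g_{k+1}\|_q\le\|g_ke^{hD_k}\|_q. \tag{2}$$

Set $\theta=(2-s)/(4\Lambda)$ and $1/q_k=\theta\lambda_k$. By (2) and Hölder's inequality on the support of $g_k$,

$$\|\tilde g_{k+1}\|_{q_{k+1}}\le\|g_k\|_{q_k}\big(\Theta\,\mathbb E_\gamma e^{D_k/\theta}\big)^{\theta h}.$$

Together with (1), this yields $\|\tilde g_{k+1}\|_{q_{k+1}}\le(C_s\Theta)^{1/q_{k+1}}$.

Finally, define $t$ by $1/t=1-s/2-1/q_{k+1}\ge(2-s)/4$. Hölder's inequality with three factors gives

$$\mathbb E[|e_{k+1}|^s1_{A_k}]
\le(\Theta\varepsilon_{k+1}^2)^{s/2}\,(C_s\Theta)^{1/q_{k+1}}\,\big(\Theta\,\mathbb E_\gamma Z_{\lambda_{k+1}}^{-st/2}\big)^{1/t}
\le C_s\Theta\,\varepsilon_{k+1}^s. \qquad ∎$$

**Step 3: Closing the recursion.** Take $U=3C_*u$ and $\Sigma=h\sum_{k<N}|e_{k+1}|1_{A_k}$. Lemma 2 and Jensen's inequality give $\mathbb E\Sigma^s\le C_s(u/\delta)^m\varepsilon^s$.

Suppose that $\Sigma\le u$ and $\Xi\le u$. If $A_k$ holds, Lemma 1 gives $|w_{k+1}|\le U$, so $A_{k+1}$ holds. By induction all $A_k$ hold, and Lemma 1 bounds both errors by $U$ throughout. Markov's inequality for $\Sigma^s$ finishes the proof. ∎

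### 5.2 Sharp Thresholds: Proof of Theorem 2

The two counterexamples are built in Appendix C. Here we prove convergence.

**Step 1: The direct sampler.** In the simplex model, $v^l\equiv\mu_l$. If $y\sim p_\lambda$ and $l\sim a(y,\lambda)$, then $y$ given $l$ is $\mathcal N(\lambda\mu_l,I)$, so $y+h\mu_l\sim p_{\lambda+h}$. The chain with the exact router therefore has exact marginals.

By the chain rule, the KL divergence from its path law to that of the learned chain is at most $N\varepsilon^2=o(1)$. The exact-router chain converges, by recursion (5) of Appendix A with $w_k=0$. Pinsker's inequality and boundedness of $\mathrm{Err}$ prove convergence in (a).

**Step 2: Routing noise supplies a perturbation of size $N^{-1/2}$.** For (b), it suffices to prove convergence in probability on $\{|y_0|\le R_0\}$ for each fixed $R_0$. We restrict to this event and let constants depend on $R_0$ and the model. All positions then lie in a fixed ball $\mathcal B$. On this ball $\hat r$ and $r$ are bounded, $p_\lambda\ge c$, and $a^l\ge4c_0$ for some $c_0>0$.

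The vector $\bar b_k=b_k-\delta\zeta$ is a function of the seed and the labels alone. Fix $\beta\in(0,c_0)$. Let $T$ be the first $k$ with

$$|\bar b_k-a(y_k,\lambda_k)|+|y_k-Y(\lambda_k)|>\beta, \tag{3}$$

or $T=N$ if there is none. For large $N$, all entries of $b_k$ are at least $2c_0$ before $T$. We must show that (3) holds at $T$ with vanishing probability.

Suppose $\delta<N^{-1/2}$, and compare with perturbation $N^{-1/2}$, using the same seed and $\zeta$. Along the same label history, the conditional label laws have $\chi^2$-divergence at most $C/N$ before $T$. The stopped likelihood ratio thus has second moment at most $(1+C/N)^N\le e^C$. By Cauchy–Schwarz, vanishing failure probability transfers from perturbation $N^{-1/2}$ to perturbation $\delta$. We may therefore assume $\delta=\delta_*$.

**Step 3: Four or more experts.** Here $\varepsilon=o(\delta)$. Theorem 1 with $s=1$ and $u=K\delta$ bounds the failure probability by $o(1)+5e^{-K^2}$. Let $N\to\infty$ and then $K\to\infty$.

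**Step 4: Two or three experts.** Conservation of volume forces concentrated particles to have different velocities. With bounded acceleration, they cannot stay together for long. The following lemma, proved in Appendix B, quantifies this.

**Lemma 3.** Suppose $\delta\ge N^{-1/2}$ and the measurable sets $\Omega_k\subset\mathcal B$ satisfy $h\sum_k|\Omega_k|=o(\delta^{2m/3})$. Then

$$\mathbb E\Big[h\sum_{k<T}1_{\{y_k\in\Omega_k\}};\ |y_0|\le R_0\Big]\to0 .$$

For fixed $\beta_1>0$, apply it to $\Omega_k=\{y\in\mathcal B:|\hat r-r|(y,\lambda_k)>\beta_1\}$ for $k\ge1$. These sets satisfy $h\sum_k|\Omega_k|\le C\varepsilon^2/\beta_1^2=o(\delta^{2m/3})$.

The errors are bounded and $\beta_1$ is arbitrary, so $h\sum_{k=1}^T|e_k|\to0$ in probability. Lemma 1 at $n=T$ now shows that (3) has vanishing probability. ∎

**Remark.** The reduction in Step 2 needs only Assumption 1. Combine it with Theorem 1, taking $u$ small and fixed and $s$ close to $2$. It follows that for *every* bounded two-component mixture, the unperturbed rate sampler converges when $\varepsilon\le N^{-1/4-\eta}$ for some $\eta>0$.

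### 5.3 Distribution-Level Analysis: Proof of Theorem 3

**Step 1: An exactly transported joint law.** Let $g$ be the density of $z\in\mathbb R^L$ when the $e^{z^j}$ are independent Gamma variables with shapes $\tau\pi_j$ and unit scale. Set $g_l=ge^{z^l}/(\tau\pi_l)$, which increases the $l$-th shape by one.

Draw $z_0\sim\sum_l\pi_lg_l$. Under $g$, the sum of the Gamma variables is independent of their proportions. Hence $\mathrm{softmax}(z_0)$ has the required law of $b_0$. Define

$$z_{k+1}^j=z_k^j+(\hat\Delta_k^{l_k,j}-\Delta_k^{l_k,j})(y_k).$$

By induction, $b_k^j\propto e^{z_k^j}p_k^j(y_k)$.

Let $Q_k(y,z)=\sum_l\pi_lp_k^l(y)g_l(z)$. Under this mixture, the posterior of $l$ is exactly $b$. Drawing the label from a state with law $Q_k$ therefore gives the joint law $\pi_lp_k^l(y)g_l(z)$. If $z$ were left unchanged, the expert step would produce $Q_{k+1}$.

**Step 2: The cost of an error.** Write $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. For a shift $t$ with $t^l=0$, the Gamma integral gives

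$$\int\sqrt{g_l(z)g_l(z-t)}\,dz=\prod_j\cosh(t^j/2)^{-\tau\pi_j}\ge1-\frac\tau8\sum_j\pi_j(t^j)^2 .$$

Thus one actual step from $Q_k$ differs from $Q_{k+1}$ in $H$ by at most $\sqrt\tau/2$ times the $k$-th summand of $\mathcal E$. Markov kernels contract $H$, so the triangle inequality gives

$$H(\mathrm{Law}(y_k,z_k),Q_k)\le\tfrac12\sqrt\tau\,\mathcal E .$$

The $y$-marginal of $Q_k$ is $p_k$, and $\mathrm{TV}\le H$. This proves the first claim.

**Step 3: Accuracy of the weights.** Under $Q_k$, the variables $y$ and $z$ are independent given $l$. Pinsker's inequality and the Dirichlet variances give

$$\mathbb E_{Q_k}\|b-a_k\|_1^2\le2I(l;z\mid y)\le2I(l;z)\le2\,\mathbb E\chi^2(b_0\|\pi)=\frac{2(L-1)}{\tau+1}.$$

For a function bounded by $2$, its $L^2$ norms under two laws differ by at most $2H$. This proves the second claim. ∎

## 6 Discussion and Limitations

**Expert errors.** Theorems 1 and 2 isolate the router by assuming exact experts. Theorem 3 permits learned experts, but measures the router against their generated laws. We do not settle the mean-square problem for the experts themselves.

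**Rates and constants.** Corollary 1 is linear in $\varepsilon$ in probability, but gives only an exponent approaching $1/2$ in mean square. As in [2], the constants of Theorem 1 grow rapidly with $R\Lambda$. They are also exponential in $L$. The sharp exponents are proved for the simplex model only.

**What is being compared.** The two routers have different losses, and we do not compare the data needed to minimize them. If only the output law matters, one can choose an expert once and use no router. Repeated routing serves to follow the centralized weights and trajectory, which is why our guarantees control these quantities.

## 7 Conclusion

A router trained by cross-entropy can fail as the time grid is refined. Learning rates postpones this failure by a polynomial factor for two or three clusters, but not for four or more. Randomizing the initial weights gives the rate sampler a guarantee at every resolution, because the network cannot compress volume in the variables that it updates.

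## Appendix A. Properties of the Velocity Field and Proof of Lemma 1

The posterior tilts the prior by $e^\psi$, where $\psi=\lambda\langle y,X\rangle-\lambda^2|X|^2/2$. Derivatives of posterior expectations are covariances with derivatives of $\psi$. In particular,

$$0\preceq\nabla v,\ \nabla v^l\preceq\lambda R^2I,\qquad\|\nabla a\|\le C .$$

Thus $\Phi_\lambda$ does not decrease distances, and its Lipschitz constant is at most $S=e^{\Lambda^2R^2/2}$.

For a fixed vector $|x|\le R$, put $\mathcal D=\partial_\lambda+x\cdot\nabla$. Since $|\mathcal D\psi|\le C(1+|y|)$ and $|\mathcal D^2\psi|\le C$, the same differentiation rule gives

$$|r|+|\mathcal Dv|\le C(1+|y|),\qquad|\mathcal D^2a|+|\mathcal Dr|\le C(1+|y|^2).$$

Let $M_k=v^{l_k}-\sum_l\Pi(b_k)^lv^l$, with all fields evaluated at $(y_k,\lambda_k)$. This is a martingale difference bounded by $2R$. Since $|\Pi(b_k)-a|\le|w_k|$, we have $v^{l_k}-v=M_k+O(|w_k|)$.

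Put $d_k=y_k-Y(\lambda_k)$. Taylor's theorem and $|y_k|\le|y_0|+R\Lambda$ give

$$w_{k+1}=w_k+he_{k+1}-h(\nabla a)M_k+O(h|w_k|)+O\big(h^2(1+|y_0|^2)\big), \tag{4}$$

$$d_{k+1}=d_k+hM_k+O(h|w_k|+h|d_k|)+O\big(h^2(1+|y_0|)\big). \tag{5}$$

Sum these recursions and apply the discrete Grönwall inequality. This gives the bound in Lemma 1 with $\Xi$ replaced by

$$\Xi'=\max_n\Big|h\sum_{k<n}M_k\Big|+\max_n\Big|h\sum_{k<n}(\nabla a)M_k\Big|+\frac{1+|y_0|^2}N .$$

For a Hilbert-valued martingale starting at zero with increments bounded by $c_k$, the maximum norm exceeds $t$ with probability at most $2\exp(-t^2/(2\sum c_k^2))$ [16]. Also, $\mathbb P(|y_0|^2>t)\le2^{d/2}e^{-t/4}$. Hence $\mathbb P(\Xi'>Cu)\le5e^{-Nu^2}$ for $d/N\le u\le1$. Take $\Xi=\Xi'/C$. ∎

## Appendix B. The Occupation Estimate: Proof of Lemma 3

In the simplex model, identify $b$ with the velocity $u=\sum_lb^l\mu_l$. This is an affine bijection. While $b_k$ lies in the simplex, the sampler reads

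$$y_{k+1}=y_k+h\mu_{l_k},\qquad\mathbb E[\mu_{l_k}\mid\text{past}]=u_k,\qquad u_{k+1}=u_k+hF(y_{k+1},\lambda_{k+1}), \tag{6}$$

where $F=\sum_l\hat r^l\mu_l$. The field $F$ is bounded on $\mathcal B$. By *occupation* of a set we mean the expectation of $h$ times the number of visits before $T$.

**Step 1: Reduction to a lattice.** Let $\Gamma$ be the lattice generated by the vectors $\mu_l-\mu_1$. Then $y_k\in y_0+kh\mu_1+h\Gamma$.

The seed law on $\{|y_0|\le R_0\}$ is dominated by a constant times an average of lattice measures. Each puts mass $h^m$ on the points of $x+h\Gamma$ in that ball, and $x$ is uniform in a fundamental cell. These measures have bounded total mass.

For a given $x$, call the points $(kh,x+kh\mu_1+hj)$ with $k\in\mathbb Z$ and $j\in\Gamma$ *sites*. Call a site *marked* if its position is in $\Omega_k$. Let $V_x$ be $h^{m+1}$ times the number of marked sites. Its average is $Ch\sum_k|\Omega_k|$. By Markov's inequality, it suffices to treat a lattice measure with $V_x=o(\delta^{2m/3})$.

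At fixed $u$, the position update is a mixture of lattice translations. At a fixed site, the velocity update is a translation. Both preserve upper bounds on the density. Therefore

$$\text{the mass at each site has }u\text{-density at most }Ch^m\delta^{-m}. \tag{7}$$

Partition space-time into cubes of side $\kappa=h^{2/3}$, and fix $\beta_2>0$. Call a cube *heavy* if it has at least $\beta_2(\kappa/h)^{m+1}$ marked sites, and *light* otherwise. The union $\Omega^*$ of heavy cubes has volume $V\le V_x/\beta_2$.

**Step 2: Light cubes.** Consider a time slab of the partition, and condition on the history $n=\lceil h^{-2/3}\rceil$ steps before it starts. The initial slabs for which this is impossible have total length $o(1)$. We may assume that $T$ has not yet occurred.

Compare the sampler with the walk whose weights are frozen at the conditioning time. Until $T$, and over the next $2n$ steps, the weights differ by at most $Cnh$. They are bounded below, so the stopped likelihood ratio has second moment at most $(1+Cn^2h^2)^{2n}\le C$.

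For the frozen walk, affine independence means that the position determines the label counts. At each time in the slab, the multinomial bound gives probability at most $Cn^{-m/2}\le C(h/\kappa)^m$ to any site. For large $D$, Chebyshev's inequality places the walk within $D\kappa$ of a fixed point with probability at least $1-C/D^2$.

Its probability of being at a marked site in a light cube, averaged over the slab, is therefore at most $C(D^{-2}+D^m\beta_2)$. By Cauchy–Schwarz and Jensen's inequality, the actual occupation of these sites is at most

$$C(D^{-2}+D^m\beta_2)^{1/2}+o(1). \tag{8}$$

**Step 3: A convex test function for the heavy cubes.** Assume $V>0$. Brenier's theorem gives a convex function $\vartheta$ whose gradient maps the uniform law on $\Omega^*$ to the uniform law on the unit ball $B\subset\mathbb R^{m+1}$ [17]. It can be taken globally $1$-Lipschitz. Its Alexandrov Hessian has determinant $|B|/V$ almost everywhere on $\Omega^*$ [18].

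Convolve $\vartheta$ with the probability density proportional to $\exp(-\sqrt{1+|z|^2/\kappa^2})$. Call the result $\bar\vartheta$, and let $\mathsf H=\nabla^2\bar\vartheta$. The logarithm of the kernel is $1/\kappa$-Lipschitz, so

$$|\nabla\bar\vartheta|\le1,\qquad\|\mathsf H\|\le C/\kappa,\qquad\mathsf H(z')\preceq e^{|z-z'|/\kappa}\,\mathsf H(z).$$

On a heavy cube, $\mathsf H$ dominates a constant times the average of the Alexandrov Hessian over that cube. Concavity of $\det^{1/(m+1)}$ gives

$$\det\mathsf H\ge c/V\quad\text{on }\Omega^*. \tag{9}$$

**Step 4: A bound along trajectories.** Set $z_k=(\lambda_k,y_k)$ and $\bar u_k=(1,u_k)$, and define

$$G_k=\nabla\bar\vartheta(z_k)\cdot\bar u_k,\qquad\mathcal Q_k=\bar u_k^\top\mathsf H(z_k)\,\bar u_k .$$

Let $\bar{\mathsf H}$ be the average Hessian on the segment from $z_k$ to $z_{k+1}$, and put $t_k=(1,\mu_{l_k})$. By (6),

$$G_{k+1}-G_k=h\,t_k^\top\bar{\mathsf H}\,\bar u_k+O(h).$$

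The matrix $\bar{\mathsf H}-\mathsf H(z_k)$ lies between $\pm C(h/\kappa)\mathsf H(z_k)$. Hence

$$\big|t_k^\top(\bar{\mathsf H}-\mathsf H(z_k))\bar u_k\big|\le Ch\kappa^{-3/2}\sqrt{\mathcal Q_k}=C\sqrt{\mathcal Q_k}.$$

Before $T$, the conditional mean of $t_k$ is $\bar u_k$. The conditional mean of $G_{k+1}-G_k$ is thus at least $h(\mathcal Q_k/2-C)$. Since $G_k$ is bounded, summing gives

$$\mathbb E\,h\sum_{k<T}\mathcal Q_k\le C. \tag{10}$$

**Step 5: Occupation of the heavy cubes.** For $A>0$, states with $\mathcal Q_k>A$ have occupation at most $C/A$ by (10).

Fix $z\in\Omega^*$, and consider the velocities $u$ with $(1,u)^\top\mathsf H(z)(1,u)\le A$. They form the section at height one of a centered ellipsoid. The cone from the origin over this section lies inside the ellipsoid. By (9), the section has volume at most $CA^{(m+1)/2}V^{1/2}$.

There are at most $CV/h^{m+1}$ sites in $\Omega^*$. By (7), its total occupation is at most

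$$\frac CA+CA^{(m+1)/2}\,V^{3/2}\delta^{-m}.$$

The last term vanishes because $V=o(\delta^{2m/3})$. Add (8), and take the limits $N\to\infty$, $A\to\infty$, $\beta_2\to0$ and $D\to\infty$ in that order. ∎

## Appendix C. Counterexamples for Theorem 2

### C.1 The Direct Sampler

We construct a thin, shrinking barrier. For a small constant $c_2\le1/(2\Lambda)$, let

$$G(y,\lambda)=|\Phi_\lambda^{-1}(y)|-1+c_2\lambda,\qquad\kappa=C_2\log N/N .$$

In the layer $\{|G|\le\kappa\}$, the function $G$ is smooth, $|\nabla G|\ge1/S$, and $\partial_\lambda G+\nabla G\cdot v=c_2$.

Outside the layer, set $\hat a=a$. Inside it, let $\hat a$ be the weight vector with mean velocity

$$v-2c_2\nabla G/|\nabla G|^2 .$$

For small $c_2$, these weights are bounded below. The layer has $p_\lambda$-measure $O(\kappa)$, so $\varepsilon^2=O(\log N/N)$.

The increments of $G(y_k,\lambda_k)$ are bounded by $Ch$. In the layer, their conditional mean is at most $-c_2h/2$ for large $N$, even after an $o(1)$ perturbation of the weights. For small $c>0$, the process $\exp(cG/h)$ is therefore a supermartingale while in the layer.

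Each entry from the inside reaches $\{G>\kappa\}$ before returning with probability at most $Ce^{-2c\kappa/h}$. This is at most $N^{-2}$ for large $C_2$, and there are at most $N$ entries. Consequently,

$$\mathbb P\big(|\Phi_\Lambda^{-1}(y_N)|\le1-c_2\Lambda+\kappa\big)\ge\gamma(|y|\le1)-o(1).$$

The law of $\Phi_\Lambda^{-1}(y_N)$ thus stays a positive $W_2$ distance from $\gamma$. Since $\Phi_\Lambda^{-1}$ is $1$-Lipschitz, the sampler fails. ∎

### C.2 The Rate Sampler

We gather a fixed fraction of the mass into a vanishing ball, using a hierarchy of moving traps. Work in the coordinates (6). The exact force $F^*=\partial_\lambda v+(\nabla v)v$ is smooth. We set $F=F^*$ outside the traps.

**Step 1: One trap.** A trap has a center $c(\lambda)$, a radius $W(\lambda)$ and a constant $A>0$. On the ball $|y-c|\le W$, set

$$F=c''+g\,(y-c),\qquad g=\frac{W''}W-\frac{A^2}{W^4}. \tag{11}$$

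Introduce the coordinates

$$\binom\xi\chi=\mathsf T\binom{y-c}{u-c'},\qquad
\mathsf T=\begin{pmatrix}1/W&0\\-W'/A&W/A\end{pmatrix}.$$

For the continuous system $y'=u$, $u'=F$, differentiation gives

$$\xi'=\omega\chi,\qquad\chi'=-\omega\xi,\qquad\omega=A/W^2 .$$

Thus $|\xi|^2+|\chi|^2$ is conserved, and a particle with this quantity below one remains in the trap.

**Step 2: The hierarchy.** Fix an integer $J\ge1$ and a seed cube centered at the origin, with small side $\rho_*$. Let

$$K=\big\lfloor(\rho_*/\delta_*)^{1/(J+4)}\big\rfloor\to\infty,\qquad C_1=10S\sqrt m .$$

For a large constant $D$ and $0\le j\le J$, put

$$\rho_j=\rho_*K^{j-J-3},\qquad W_j=\frac{\rho_0K^{j/3}}{3C_1},\qquad A_j=D^jK\rho_0\rho_j .$$

Then $\rho_0\asymp K\delta_*$. Implicit constants below may depend on $J$ and $\rho_*$ unless stated otherwise.

Partition the seed cube into nested cubes of sides $\rho_j$. The parent of a level-$j$ cube is the level-$(j+1)$ cube containing it. At level $J$, the parent is the whole seed cube.

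Use $J+1$ stages with endpoints on the time grid. Up to rounding, the first $J$ share the first half of $[0,\Lambda]$ equally, and the last takes the second half. In stage $j$, each level-$j$ cube carries one trap, with $A=A_j$ and $c(\lambda)=\Phi_\lambda(x(\lambda))$. The stage has two halves.

1. The point $x$ stays at the center of its cube, while $W$ shrinks from $C_1KW_{j-1}$ to $W_j$. At level zero, $W\equiv W_0$.
2. The radius stays at $W_j$. The points $x$ contract toward their parent's center, by a common factor decreasing from $1$ to $3W_j/\rho_j$.

All transitions use a fixed smooth monotone profile that is constant near its endpoints.

The traps are disjoint at every time. In the first half, their radii are at most $\rho_j/3$ and their seed centers are at least $\rho_j$ apart. In the second half, the seed centers are at least $3W_j$ apart. The flow does not decrease these distances.

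In stage $J$, we have $|x'|+|x''|\le C\rho_*$ with $C$ independent of $J$ and $\rho_*$. In earlier stages these derivatives tend to zero. Choose $\rho_*$ small, independently of $J$. Then $c'$ stays a fixed distance inside the convex hull of the $\mu_l$. A particle with $|(\xi,\chi)|\le1$ has $|u-c'|\le A/W+|W'|=o(1)$, so its weights need no projection and (6) applies.

**Step 3: Discretization and routing noise.** Throughout a stage,

$$\|\mathsf T\|=O(1/\rho_0),\qquad\omega^{-1}=O(1),\qquad\omega=O(K^{1+J/3}),\qquad|W^{(i)}|/W=O(K)\quad(i\le3).$$

The two updates in (6) have linear parts $I+hB_1$ and $I+hB_2$, where

$$B_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B_2=\begin{pmatrix}0&0\\g&0\end{pmatrix}.$$

The entries of $\mathsf TB_1\mathsf T^{-1}$, $\mathsf TB_2\mathsf T^{-1}$ and $\mathsf T'\mathsf T^{-1}$ are linear combinations of

$$\omega,\qquad W'/W,\qquad(W'/W)^2/\omega,\qquad(W''/W)/\omega .$$

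They are $O(1/\rho_0)$, with derivatives $O(1/\rho_0^2)$. The three matrices sum to the rotation generator in Step 1. The first three derivatives of $c$ are bounded.

While $|(\xi,\chi)|\le3/4$, the next position is still in the trap, because $h/\rho_0\to0$. One sampler step therefore acts on $(\xi,\chi)$ as a deterministic rotation, plus a martingale difference of size $O(h/\rho_0)$, plus a remainder $O(h^2/\rho_0^2)$.

Undo the rotations and apply Doob's inequality. The accumulated martingale has root-mean-square maximum $O(N^{-1/2}/\rho_0)=O(1/K)$. The remainders sum to $O(h/\rho_0^2)=O(K^{-2})$. Hence a particle that starts a stage with $|(\xi,\chi)|\le1/2$ keeps this norm below $3/4$ throughout the stage with probability $1-o(1)$.

**Step 4: Transfer to the parent.** At the end of stage $j<J$, both $x'$ and $W'$ vanish. A trapped particle is within

$$W_j+\tfrac32S\sqrt m\,KW_j\le\tfrac14C_1KW_j$$

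of its parent's center. Its new coordinate therefore satisfies $|\xi|\le1/4$.

Its velocity differs from the parent's by at most $A_j/W_j+CKW_j$, since $v$ is Lipschitz. Thus its new coordinate $\chi$ satisfies

$$|\chi|\le\frac{C_1KA_j+CK^2W_j^2}{A_{j+1}}\le\frac CD ,$$

where $C$ depends only on the model. Choose $D$ so that this is at most $1/4$. Step 3 then applies to the next stage.

Initially, $|u_0-c'(0)|=O(\delta)$, so $\chi=o(1)$. Every seed within $W_0/4$ of a level-zero center is therefore carried through all stages with probability $1-o(1)$. These seeds have Gaussian mass bounded below independently of $N$ and $J$.

At the end, they lie in one ball of radius $O(K^3W_J)=O(K^{-2J/3})\to0$. Since $p_\Lambda$ has bounded density, the sampler fails, with a constant independent of $J$.

**Step 5: The training error.** Differentiating $c=\Phi_\lambda(x)$ twice gives $c''=F^*(c,\lambda)+O(|x'|+|x''|)$. By (11), inside a level-$j$ trap,

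$$|F-F^*|\le C\big(|x'|+|x''|+W+|W''|+A_j^2/W_j^3\big)=O(K^3\rho_j).$$

Here $A_j^2/W_j^3=O(K^2\rho_j)\to0$. All other terms also tend to zero, except the $O(\rho_*)$ motion in the last stage. For small $\rho_*$ and large $N$ we thus have $|\hat r-r|\le1$, so Assumption 3 holds.

The traps of level $j$ have total volume $O((W/\rho_j)^m)=O(K^{m-2mj/3})$. The mean-square error at any time in stage $j$ is consequently

$$O\big(K^{m+6}\rho_j^2(\rho_0/\rho_j)^{2m/3}\big)=O\big(K^{m+6}\rho_0^{2\nu}\big)=O\big(K^{m+8}\delta_*^{2\nu}\big).$$

The middle bound uses $\rho_j\le1$ when $m\le3$, and $\rho_j\ge\rho_0$ when $m\ge3$. Since $K\le\delta_*^{-1/(J+4)}$, a sufficiently large $J$ gives $\varepsilon=O(\delta_*^{\nu-\eta})$. ∎
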